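\documentclass[envcountsame]{llncs}
\usepackage{amsmath,amssymb}
\newcommand{\Ent}{\mathsf{Ent}}
\newcommand{\ein}[1]{s_{\mathsf{in}}(#1)}
\newcommand{\T}{\mathcal{T}}

\begin{document}

\title{The Number and Typical Structure of\\ Socially Cohesive Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Liu and Wei call a network socially cohesive if no set of players can all become more popular by leaving to form their own group. We ask how many such networks there are and what a typical one looks like. We prove that the number of socially cohesive networks on $n$ labelled nodes is $\exp\big(cn^2+\Theta(n^2\ln\ln n/\ln n)\big)$ for an explicit constant $c\approx0.0905$. Almost all of them have the same shape. Two independent sets, each holding about $39\%$ of the players, are linked quasirandomly with density about $0.717$. Apart from $o(n)$ exceptions, the other $22\%$ are hubs, adjacent to almost everyone. On average a hub misses $\Theta(n/\ln n)$ ties, and these absent ties produce the second-order term of the count. The main step is to solve an entropy maximisation problem for graph limits under a constraint on the degree sums of cliques.
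\end{abstract}

\section{Introduction}
A group holds together when none of its factions would be better off alone. Liu and Wei \cite{LW} made this idea precise for social networks. The \emph{popularity} of a player in a group is the fraction of the group to which she is tied. A network is \emph{socially cohesive} if no set of players can all gain popularity by breaking away. The definition prescribes no roles and no hierarchy, so it is natural to wonder what social structure it produces.

The known examples, such as cliques, stars and complete bipartite graphs, do not answer this question. Two gaps remain. 1) Experiments on up to $18$ nodes show that cohesion becomes rare as networks grow \cite{LW}, but they do not say how rare. 2) Cohesion is $\mathsf{CoNP}$-complete to decide, and a new edge can either create or destroy it \cite{LW}. Hence one should not expect a simple description of all cohesive networks.

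In this paper we describe \emph{almost all} of them, meaning a $1-o(1)$ fraction of the cohesive networks on $\{1,\dots,n\}$. Let $N(n)$ be the number of these networks. Write $h(q)=-q\ln q-(1-q)\ln(1-q)$ and set
\begin{equation}\label{eq:c}
c=\max_{0\le q\le1}\frac{h(q)}{4(1+q)^2}\approx0.09048 .
\end{equation}
The maximum is attained at a unique point $\theta\approx0.2832$. Put $\alpha=1/(2+2\theta)\approx0.3897$.

Our contributions are as follows. (1) We prove that
\[
\ln N(n)=cn^2+\Theta\!\left(\frac{n^2\ln\ln n}{\ln n}\right)
\]
(Theorem~\ref{thm:count}). The leading term amounts to about $0.2611$ bits per pair of nodes. (2) We show that a uniformly random cohesive network converges to an explicit graph limit with three blocks (Corollary~\ref{cor:limit}). (3) We determine finer structure that the limit cannot see (Theorem~\ref{thm:structure}). Almost every cohesive network has two camps of $(\alpha+o(1))n$ players each, with no tie inside either camp. All but $o(n)$ of the other players are hubs of popularity $1-o(1)$, and the hubs miss $\Theta(n/\ln n)$ ties on average. Cohesion therefore typically comes with sharp stratification: about $78\%$ of the players have popularity close to $1/2$, and about $22\%$ have popularity close to $1$.

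\smallskip
\noindent{\bf Related works.}
The closest work is \cite{LW}. It shows that sufficiently many nodes adjacent to everyone make a network cohesive. Applied to bipartite graphs on half of the nodes, that result yields $\log_2N(n)\ge(1/16-o(1))n^2$; the true coefficient is $c/\ln2\approx0.1305$. Popularity games coincide with the simple symmetric fractional hedonic games of Aziz et al.\ \cite{Aziz}, who prove, among other things, that complete multipartite graphs have a stable grand coalition. Random instances of other kinds of hedonic games are studied in \cite{BK,CA}. We know of no earlier enumeration of cohesive networks.

Our question follows the tradition of Erd\H{o}s, Kleitman and Rothschild \cite{EKR}, who proved that almost all triangle-free graphs are bipartite; see \cite{PP} for a recent result of this kind on claw-free graphs. An infinite hereditary class has $2^{(1-1/r+o(1))\binom n2}$ members on $n$ nodes, for some $r\in\{1,2,\dots,\infty\}$ \cite{Al,BT}. Cohesion is not hereditary, and its exponent is not of this form. We use the general link between counting and the entropy of graph limits due to Hatami, Janson and Szegedy \cite{HJS}; see also \cite{CV}. Our solution of the resulting optimisation problem adapts the greedy choice of a clique from Erd\H{o}s's proof of Tur\'an's theorem \cite{E70} and from work on degree sums in cliques \cite{Fa,BN}. Those arguments choose nodes by degree, whereas ours chooses them by entropy.

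\paragraph*{\bf Paper organisation.}
Section~\ref{sec:games} recalls the game and gives two tools for finding blocking sets. Section~\ref{sec:lower} constructs many cohesive networks. Section~\ref{sec:entropy} solves the entropy problem. Section~\ref{sec:fine} derives the second-order term and the typical structure. Section~\ref{sec:end} lists open questions.

\section{Popularity Games and Blocking Sets}\label{sec:games}

\paragraph*{\bf Popularity and deficit.}
A \emph{network} is a finite simple graph $G=(V,E)$, and $n=|V|$. For $u\in S\subseteq V$, let $\deg_S(u)$ be the number of neighbours of $u$ in $S$. The \emph{popularity} of $u$ in $S$ is $p_S(u)=\deg_S(u)/|S|$.

\begin{definition}[Liu and Wei \cite{LW}]
A non-empty set $S\subseteq V$ is \emph{blocking} if $p_S(u)>p_V(u)$ for all $u\in S$. The network is \emph{(socially) cohesive} if it has no blocking set.
\end{definition}

As in \cite{LW}, $\ein{u,S}=|S|-\deg_S(u)$ counts the \emph{absent ties} of $u$ in $S$, including $u$ itself. We call $d(u)=1-p_V(u)$ the \emph{deficit} of $u$. A non-empty set $S$ is blocking exactly when
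\begin{equation}\label{eq:block}
\ein{u,S}<d(u)\,|S|\qquad\text{for all }u\in S.
\end{equation}

\paragraph*{\bf Multipartite subgraphs.}
Our upper bounds use cohesion only through the next lemma.

\begin{lemma}\label{lem:multi}
Let $G$ be cohesive and let $s>0$ be real. Let $S_1,\dots,S_k$ be disjoint, possibly empty, sets of nodes such that nodes in different sets are adjacent. If $|S_i|<d(u)s$ for all $i$ and all $u\in S_i$, then $\sum_i|S_i|<s$.
\end{lemma}
\begin{proof}
Otherwise the union $S$ satisfies $\ein{u,S}\le|S_i|<d(u)|S|$ for all $u\in S_i$, so it is blocking.
\qed\end{proof}

To find such sets we use a standard variant of the K\H{o}v\'ari--S\'os--Tur\'an theorem \cite{KST}.

\begin{lemma}\label{lem:kst}
Fix $\gamma\in(0,1)$, let $n$ be large, and let $t$ be an integer with $1\le t\le(\gamma/5)\ln n$. Suppose $P,Q\subseteq V$ are disjoint, $|P|\ge2t/\gamma$, and every node of $P$ has at least $\gamma n$ neighbours in $Q$. Then $G$ contains a $K_{t,t}$ with one side in $P$ and the other in $Q$.
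\end{lemma}
\begin{proof}
We may assume $|P|=\lceil2t/\gamma\rceil$, so that $2^{|P|}\le\sqrt n$. Nodes of $Q$ with fewer than $t$ neighbours in $P$ account for at most $tn\le\gamma n|P|/2$ edges to $P$. Hence at least $\gamma n/2$ nodes of $Q$ have $t$ or more neighbours in $P$. At least $\gamma\sqrt n/2\ge t$ of these have the same neighbourhood in $P$.
\qed\end{proof}

\paragraph*{\bf The constants.}
The derivative of $h(q)/(1+q)^2$ has the sign of
\[
(1+q)h'(q)-2h(q)=(3-q)\ln(1-q)-(1-q)\ln q .
\]
This expression is negative on $[1/2,1)$. It decreases on $(0,1/2)$, where its derivative is $(1+q)h''(q)-h'(q)<0$. It is positive at $0.283$ and negative at $0.284$. Thus $\theta$ is unique, and
\begin{equation}\label{eq:const}
\begin{gathered}
0.283<\theta<0.284,\qquad 0.389<\alpha<0.390,\\
c=\alpha^2h(\theta)>0.09,\qquad (1+\theta)h'(\theta)=2h(\theta).
\end{gathered}
\end{equation}

\section{A Large Family of Cohesive Networks}\label{sec:lower}

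\noindent{\bf Example 1.} Let $A,B$ be disjoint independent sets whose nodes have popularity at least $1/2$, and let every other node be adjacent to everyone. By \eqref{eq:block}, a blocking set would lie in $A\cup B$ and have less than half of its nodes in each of $A$ and $B$. So the network is cohesive. If each node of $A\cup B$ misses a fraction $q$ of the opposite set, we can afford $|A|=|B|\approx n/(2+2q)$. There are roughly $\exp(|A||B|h(q))$ ways to place the edges, which explains \eqref{eq:c}.

\smallskip
We obtain many more networks by letting some of the other nodes miss a few ties. A blocking set that contains such a node must be large, and a random graph between $A$ and $B$ has no large nearly complete part.

\begin{theorem}\label{thm:lower}
There is $\beta>0$ such that $\ln N(n)\ge cn^2+\beta n^2\ln\ln n/\ln n$ for all large $n$.
\end{theorem}
\begin{proof}
Put $a=\lfloor\alpha n-n^{2/3}\rfloor$, $k=\lceil100\ln n\rceil$ and $r=\lfloor n/(60k)\rfloor$. Split $V$ into sets $A,B$ of size $a$, sets $D_1,\dots,D_k$ of size $r$, and a remainder $Z$. Let $D=\bigcup_jD_j$. Make each of $A,B,D_1,\dots,D_k$ an independent set. Omit each pair between $A$ and $B$ with probability $\theta$, and each pair between two different sets $D_j$ with probability $1/k$, all independently. All other pairs are edges. With probability $1-o(1)$ the following hold.
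\begin{enumerate}
\item[(a)] $d(u)<1/2$ on $A\cup B$, and $d(u)<3r/n\le1/(20k)$ on $D$.
\item[(b)] At least $k^2/8$ pairs are omitted between any $k$ nodes of $A$ and any $k$ nodes of $B$.
\item[(c)] For each of the two kinds of random pairs, the number omitted is within $n^{3/2}$ of its mean.
\end{enumerate}
Indeed, the mean of $nd(u)$ is at most $n/2-n^{2/3}$ on $A\cup B$ and less than $2r$ on $D$, so (a) and (c) follow from Hoeffding's inequality. The same inequality bounds the probability that (b) fails by $n^{2k}\exp(-2(\theta-1/8)^2k^2)=o(1)$.

Assume (a) and (b), and suppose that $S$ is a blocking set of size $s$. By \eqref{eq:block}, $S$ avoids $Z$, and
\[
|S\cap A|<s/2,\qquad|S\cap B|<s/2,\qquad|S\cap D_j|<s/(20k)\quad\text{for all }j.
\]
Hence $S$ meets $D$, which gives $s>20k$. Also $|S\cap D|<s/20$, so both $|S\cap A|$ and $|S\cap B|$ exceed $9s/20>k$. Averaging (b) over $k$-subsets, we find $u\in S\cap A$ that misses at least an eighth of $S\cap B$. Then $\ein{u,S}>\frac98\cdot\frac9{20}s>s/2$, contrary to \eqref{eq:block}. So the network is cohesive.

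Any single network satisfying (c) has probability at most
\[
\exp\Big(-a^2h(\theta)-\tbinom k2r^2h(1/k)+O(n^{3/2}\ln k)\Big).
\]
The networks satisfying (a)--(c) have total probability $1-o(1)$. The theorem follows, because $a^2h(\theta)=cn^2-O(n^{5/3})$ and $\binom k2r^2h(1/k)=\Theta(n^2\ln\ln n/\ln n)$.
\qed\end{proof}

\section{Entropy and Social Cohesion}\label{sec:entropy}

\paragraph*{\bf Graph limits.}
We refer to \cite{Lo} for background. A \emph{graphon} is a symmetric Borel function $W\colon[0,1]^2\to[0,1]$. A network is identified with the step graphon of its adjacency matrix. Convergence means convergence of all homomorphism densities or, equivalently, convergence in the cut distance. We write $|P|$ for the measure of $P\subseteq[0,1]$, and define
\[
d(x)=1-\int W(x,y)\,dy,\qquad\Ent(W)=\iint h(W(x,y))\,dx\,dy .
\]
A \emph{clique} of $W$ is a tuple $(x_1,\dots,x_k)$ with $W(x_i,x_j)>0$ for all $i<j$.

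Let $W^*$ be the graphon with three blocks, of measures $\alpha$, $\alpha$ and $1-2\alpha$, that equals $0$ inside each of the first two blocks, $1-\theta$ between them, and $1$ elsewhere. Then $\Ent(W^*)=2c$. We need two known results.

\begin{theorem}[Hatami, Janson and Szegedy {\cite[Theorems 1.1 and 1.6]{HJS}}]\label{thm:hjs}
Let $\mathcal Q$ be an infinite isomorphism-closed class of graphs, and let $\mathcal Q_n$ be the set of its members on $\{1,\dots,n\}$. Let $M$ be the maximum of $\Ent$ over limits of sequences in $\mathcal Q$ with orders tending to infinity. Then $\limsup\ln|\mathcal Q_n|/\binom n2\le M$. If $\ln|\mathcal Q_n|/\binom n2\to M$ and a unique graph limit attains $M$, then a uniformly random member of $\mathcal Q_n$ converges to that limit in probability.
\end{theorem}

\begin{theorem}[Erd\H{o}s \cite{E64}]\label{thm:box}
Fix positive integers $k,s$ and $\gamma>0$. If $n=|V|$ is large, every subset of $V^k$ of size at least $\gamma n^k$ contains a product $S_1\times\dots\times S_k$ with all $|S_i|=s$.
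\end{theorem}

In the limit, cohesion forces the members of a clique to share one unit of deficit.

\begin{lemma}\label{lem:clique}
Let $W$ be a limit of cohesive networks with orders tending to infinity. Then, for every $k$,
\begin{equation}\label{eq:clique}
d(x_1)+\dots+d(x_k)\le1\quad\text{for almost every clique }(x_1,\dots,x_k).
\end{equation}
\end{lemma}
\begin{proof}
Take the least $k$ for which \eqref{eq:clique} fails. By minimality, almost every violating clique has all $d(x_i)>0$. Hence there are positive rationals $r_1,\dots,r_k$ with sum $1$ such that
\[
J(W)=\int\prod_{i<j}W(x_i,x_j)\prod_i\max\{d(x_i)-r_i,0\}\,dx_1\cdots dx_k>0 .
\]
Approximate each function $\max\{\,\cdot-r_i,0\}$ uniformly on $[0,1]$ by polynomials. This approximates $J$ uniformly by linear combinations of homomorphism densities, namely those of $K_k$ with pendant edges. So $J$ is continuous.

The networks converging to $W$ therefore have $\Omega(n^k)$ cliques $(v_1,\dots,v_k)$ with $d(v_i)>r_i$ for all $i$. Let $s$ be a common denominator of the $r_i$. Theorem~\ref{thm:box} gives a product $S_1\times\dots\times S_k$ of such cliques. The $S_i$ are disjoint because there are no loops. Shrinking each $S_i$ to size $r_is$ contradicts Lemma~\ref{lem:multi}.
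\qed\end{proof}

\paragraph*{\bf Why two camps.}
The next inequality compares all possible numbers and sizes of camps. One may think of $p_i$ as the relative size of a camp, and of $q_i$ as the fraction of the other camps that its members miss.

\begin{lemma}\label{lem:scalar}
Let $(p_i,q_i)$ be a finite or countable family in $[0,1]^2$ with $\sum_ip_i\le1$ and $z=\sum_i(1-p_i)q_i<\infty$. Then
\[
\sum_ip_i(1-p_i)h(q_i)\le2c(1+z)^2 .
\]
Equality holds only if two pairs equal $(1/2,\theta)$ and all others equal $(0,0)$.
\end{lemma}
\begin{proof}
Let $\lambda=h'(\theta)/2=\frac12\ln\frac{1-\theta}\theta$. By \eqref{eq:const}, $0.462<\lambda<0.465$ and $\lambda=4c(1+\theta)$. For $0<p\le1$ put
\[
\tau=\lambda/p,\qquad w=\frac1{1+\exp(\tau)},\qquad g=-\ln(1-w),\qquad\varphi(p)=p(1-p)g,
\]
and let $\varphi(0)=0$. The function $q\mapsto ph(q)-\lambda q$ has maximum $pg$, attained only at $q=w$. When $p=0$, its maximum is $0$, attained only at $q=0$. When $p=1/2$, we have $w=\theta$. We shall prove
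\begin{equation}\label{eq:phi}
\textstyle\sum_i\varphi(p_i)\le2\varphi(1/2),\quad\text{with equality only if two of the $p_i$ equal }1/2.
\end{equation}
The lemma and its equality case then follow from
\[
\sum_ip_i(1-p_i)h(q_i)\le\lambda z+\sum_i\varphi(p_i)\le\frac{h(\theta)}2+\lambda(z-\theta)=2c(1+z)^2-2c(z-\theta)^2 .
\]

Call $p$ \emph{large} if $p>0.36$. We use $g'=w\tau/p$ and $w\le g\le w/(1-w)$. For large $p$ we have $(1-p)/p<2$ and $\tau<1.3$, so
\[
\varphi''(p)=-2g-2w\tau+\frac{1-p}p\,w(1-w)\tau^2\le2w(\tau^2-\tau-1)<0 .
\]
Thus for large $p$,
\begin{equation}\label{eq:tangent}
\varphi(p)\le\varphi(1/2)+\sigma(p-1/2),\qquad\sigma=\varphi'(1/2)=\theta\lambda\in(0.130,0.133),
\end{equation}
with equality only at $p=1/2$. On $(0,0.36]$ the function $\psi(p)=\varphi(p)/p$ is increasing. Indeed, there $\tau>1$ and $w<0.3$, so
\[
\frac{\psi'}\psi=\frac{w\tau}{pg}-\frac1{1-p}>\frac{0.7}{0.36}-\frac1{0.64}>0 .
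\]
Substituting $\lambda>0.462$ and $\theta>0.283$ gives
\[
\psi(0.28)<0.127,\qquad\psi(0.36)<0.157,\qquad\varphi(1/2)>0.083 .
\]
At most two of the $p_i$ are large, which leaves three cases.
\begin{itemize}
\item If none is large, then $\sum_i\varphi(p_i)\le0.157<2\varphi(1/2)$.
\item If exactly one is large, say $p$, the sum is at most $\varphi(1/2)+\sigma(p-1/2)+0.157(1-p)$. This decreases in $p$. At $p=0.36$ it is below $\varphi(1/2)+0.0823<2\varphi(1/2)$.
\item If two are large, write their sum as $1-\rho$. The others have sum at most $\rho<0.28$, so $\sum_i\varphi(p_i)\le2\varphi(1/2)-\sigma\rho+0.127\rho\le2\varphi(1/2)$. Equality requires equality in \eqref{eq:tangent} for both large values.
\end{itemize}
This proves \eqref{eq:phi}.
\qed\end{proof}

\begin{theorem}\label{thm:entropy}
If a graphon $W$ satisfies \eqref{eq:clique} for every $k$, then $\Ent(W)\le2c$. Equality holds only if $W$ and $W^*$ represent the same graph limit.
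\end{theorem}
\begin{proof}
Let $f(x)=\int h(W(x,y))\,dy$, $H=\{x:f(x)>0\}$ and $m=|H|$. We may assume $m>0$. Jensen's inequality gives $f(x)\le h(d(x))$. By symmetry, $h(W)=0$ almost everywhere outside $H\times H$. Hence for almost every $x$,
\begin{equation}\label{eq:row}
f(x)=\int_Hh(W(x,y))\,dy .
\end{equation}
Call a clique \emph{generic} if its entries satisfy \eqref{eq:row}, its deficits sum to at most $1$, and for each $j$ the same bound holds for almost every clique that extends it by $j$ points. The empty clique is generic. By Fubini's theorem, almost every clique that extends a generic clique by one point is generic.

\smallskip\noindent\emph{A greedy clique.} Fix $0<\varepsilon\le1/2$ and let $R_0=H$. While $|R_{i-1}|>0$, let $M_i$ be the essential supremum of $f$ on $R_{i-1}$. Choose $x_i\in R_{i-1}$ such that $(x_1,\dots,x_i)$ is a generic clique and $(1-\varepsilon)M_i\le f(x_i)\le M_i$. Then set
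\[
P_i=\{y\in R_{i-1}:W(x_i,y)=0\},\qquad R_i=R_{i-1}\setminus P_i .
\]
Every point of $R_i$ extends the clique, so the next choice is possible whenever $|R_i|>0$. Some $j\le i$ has $d(x_j)\le1/i$. For $i\ge2$ this gives
\begin{equation}\label{eq:tail}
f(x_i)\le M_i\le M_j\le2h(1/i).
\end{equation}
As $f>0$ on $H$, the $P_i$ partition $H$ up to a null set, even if the process never stops.

Let $p_i=|P_i|/m$. Let $q_i$ be the mean of $1-W(x_i,\cdot)$ on $H\setminus P_i$, or $0$ if that set is null. From the definition of $d$, and from \eqref{eq:row} with Jensen's inequality,
\begin{equation}\label{eq:two}
d(x_i)\ge m\big(p_i+(1-p_i)q_i\big),\qquad f(x_i)\le m(1-p_i)h(q_i).
\end{equation}
Summing the first inequality gives $m(1+z)\le\sum_id(x_i)\le1$, with $z$ as in Lemma~\ref{lem:scalar}. That lemma now yields
\begin{equation}\label{eq:chain}
\begin{split}
(1-\varepsilon)\Ent(W)&\le m\sum_ip_if(x_i)\le m^2\sum_ip_i(1-p_i)h(q_i)\\
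&\le2c\,m^2(1+z)^2\le2c .
\end{split}
\end{equation}
Letting $\varepsilon\to0$ proves the bound.

\smallskip\noindent\emph{Equality.} Suppose $\Ent(W)=2c$. We first show that $f$ is constant almost everywhere on $H$. Pad finite runs with zeros. Let $\varepsilon\to0$ along a sequence for which $p_i$, $q_i$ and $f(x_i)$ converge for every $i$, and call the limits $\hat p_i$, $\hat q_i$ and $\hat f_i$. Put $\hat z=\sum_i(1-\hat p_i)\hat q_i$. Fatou's lemma gives $\sum_i\hat p_i\le1$ and $m(1+\hat z)\le1$. By \eqref{eq:tail}, the tails of $\sum_ip_if(x_i)$ are uniformly small, so $m\sum_i\hat p_i\hat f_i=2c$. Also $\hat f_i\le m(1-\hat p_i)h(\hat q_i)$.

The limits therefore satisfy \eqref{eq:chain} with $\varepsilon=0$ and with equality throughout. By Lemma~\ref{lem:scalar}, $m=1/(1+\theta)=2\alpha$ and $M_1=\hat f_1\le mh(\theta)/2=2c/m$. But $2c/m$ is the mean of $f$ on $H$. So $f$ is constant almost everywhere on $H$.

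We can now run the process with $\varepsilon=0$, and almost every point of $R_{i-1}$ is a valid choice of $x_i$. Every such run has equality throughout \eqref{eq:chain}. A step with $p_i=q_i=0$ would have $f(x_i)=0$, which is impossible in $H$. Hence every run has exactly two steps, both with $(p_i,q_i)=(1/2,\theta)$. Both inequalities in \eqref{eq:two} are tight, and $d(x_1)+d(x_2)=1$. Since $h$ is strictly concave, $W(x_i,\cdot)$ equals $0$ on $P_i$, $1-\theta$ on $H\setminus P_i$, and $1$ outside $H$, up to null sets.

In particular, for almost every $x\in H$, the function $W(x,\cdot)$ vanishes on exactly half of $H$. Now fix $x_1$ and let $x_2$ range over $R_1$. As $P_2=R_1$ up to a null set, we get $W=0$ on $R_1\times R_1$ and $W=1-\theta$ on $R_1\times P_1$, almost everywhere. It follows that $W=0$ almost everywhere on $P_1\times P_1$. Finally, almost every $y\notin H$ extends a generic clique $(x_1,x_2)$ of deficit sum $1$, and so has $d(y)=0$. Thus $W$ has the form of $W^*$.
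\qed\end{proof}

\begin{corollary}\label{cor:limit}
We have $\ln N(n)=(c+o(1))n^2$, and a uniformly random cohesive network on $\{1,\dots,n\}$ converges to $W^*$ in probability.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:hjs} to the class of cohesive networks. Lemma~\ref{lem:clique} and Theorem~\ref{thm:entropy} give $M\le2c$. Theorem~\ref{thm:lower} then gives $\ln N(n)/\binom n2\to M=2c$. The maximiser is $W^*$ by Theorem~\ref{thm:entropy}.
\qed\end{proof}

\section{The Structure of Typical Cohesive Networks}\label{sec:fine}

By Corollary~\ref{cor:limit}, there is a sequence $\varepsilon_n\to0$ such that almost all cohesive networks lie within cut distance $\varepsilon_n$ of $W^*$. Let $\T_n$ be the set of those that do. Throughout this section $G\in\T_n$, $n$ is large, and all estimates are uniform over $\T_n$.

After a relabelling, $G$ is within $o(1)$ of $W^*$ in the cut norm \cite[Lemma 4.1]{HJS}. So $V$ has a partition $A_0,B_0,C_0$ with $|A_0|,|B_0|=(\alpha+o(1))n$ and the following property. If $P$ and $Q$ each lie within one part, and $w$ is the value of $W^*$ on the corresponding blocks, then
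\begin{equation}\label{eq:quasi}
e(P,Q)=w|P||Q|+o(n^2).
\end{equation}
Here $e(P,Q)$ counts adjacent pairs in $P\times Q$. Consequently all but $o(n)$ nodes have, up to $o(n)$, the number of neighbours in each part that $W^*$ predicts. We call these nodes \emph{normal}. Normal nodes have deficit $\alpha(1+\theta)+o(1)=1/2+o(1)$ in $A_0\cup B_0$, and deficit $o(1)$ in $C_0$.

\paragraph*{\bf Camps and hubs.}
We first adjust the partition so that it has exact properties.

\begin{lemma}\label{lem:partition}
There is a partition $A,B,C,X$ of $V$ such that:
\begin{enumerate}
\item[(i)] $A,B,C$ differ from $A_0,B_0,C_0$ respectively in $o(n)$ nodes;
\item[(ii)] $C=\{u:d(u)\le1/3\}$, and $\max_{u\in C}d(u)=o(1)$;
\item[(iii)] $A$ and $B$ are independent sets, and each node of either is adjacent to at least $59\%$ of the other;
\item[(iv)] the set $X'$ of nodes in $X$ with at least $n/100$ neighbours outside $C$ has size $O(1)$.
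\end{enumerate}
\end{lemma}
\begin{proof}
We claim that for fixed $\gamma>0$, no node $u$ with $d(u)\ge\gamma$ has at least $\gamma n$ neighbours in each of $A_0$ and $B_0$. Otherwise, by \eqref{eq:quasi}, there are $\Omega(n^2)$ edges between its normal neighbours in $A_0$ and those in $B_0$. So $\Omega(n)$ of the former each have $\Omega(n)$ neighbours among the latter. Lemma~\ref{lem:kst} gives a $K_{t,t}$ between them with $t=\lceil1/\gamma\rceil$. Its two sides and $\{u\}$ contradict Lemma~\ref{lem:multi} with $s=2t+1$.

Define $C$ as in (ii). Since $\alpha>0.389$, each node of $C$ has at least $0.05n$ neighbours in each of $A_0$ and $B_0$. The claim gives (ii). It also shows that every node outside $C$ has $o(n)$ neighbours in one of $A_0,B_0$.

Let $A$ consist of the nodes outside $C$ with at least $0.6\alpha n$ neighbours in $B_0$. Define $B$ symmetrically, and let $X$ be the remainder. These sets are disjoint. Normal nodes of $A_0,B_0,C_0$ lie in $A,B,C$ respectively, which gives (i) and the degree bound in (iii). Any two nodes of $A$ have at least $0.2\alpha n-o(n)$ common neighbours in $B_0$, and so have one outside $C$. There is no triangle outside $C$, by Lemma~\ref{lem:multi} with $s=3$. Hence $A$ is independent, and likewise $B$.

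Every $u\in X$ has $d(u)\ge1.4\alpha-o(1)>0.54$. Every node of $X'$ has at least $n/200$ normal neighbours in $A_0\cup B_0$. If $|X'|\ge5200$, Lemma~\ref{lem:kst} gives $13$ nodes of $X'$ completely joined to $12$ such normal nodes. This contradicts Lemma~\ref{lem:multi} with $s=25$.
\qed\end{proof}

Fix such a partition for each $G\in\T_n$. Let $A^+$ consist of the $\lceil0.45|A|\rceil$ nodes of $A$ with the largest deficits, and let $a_0$ be the least deficit in $A^+$. Define $B^+$ and $b_0$ in the same way. Then $a_0,b_0=1/2+o(1)$, so the \emph{slack}
\[
\Delta=\max\{0,\,1-a_0-b_0\}
\]
is $o(1)$. By (iii), every node of $A$ has at least $0.04|B|\ge0.015n$ neighbours in $B^+$, and every node of $B$ has at least $0.015n$ neighbours in $A^+$. Put $\ell=\lfloor(\ln n)/1000\rfloor$, so that Lemma~\ref{lem:kst} applies with $\gamma=1/200$ and $t=\ell$.

The next two lemmas describe a trade-off. Slack reduces the deficit available to the camps, but without slack few hubs can have deficit much above $1/\ln n$.

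\begin{lemma}\label{lem:mean}
The mean deficits $\bar a$ of $A$ and $\bar b$ of $B$ satisfy $\bar a+\bar b\le1-\Delta/10+O(1/\ln n)$.
\end{lemma}
\begin{proof}
Let $a_1$ be the $\lceil\sqrt n\rceil$-th largest deficit in $A$, and define $b_1$ likewise. Lemma~\ref{lem:kst} gives a $K_{\ell,\ell}$ between $\{u\in A:d(u)\ge a_1\}$ and $B^+$. Shrink its sides to sizes $\lceil a_1\ell\rceil-1$ and $\lceil b_0\ell\rceil-1$. Lemma~\ref{lem:multi} with $s=\ell$ gives $a_1+b_0\le1+2/\ell$. Symmetrically, $a_0+b_1\le1+2/\ell$. Since $a_0\le a_1$, we also have $a_0+b_0\le1-\Delta+2/\ell$.

Now $\bar a\le0.45a_1+0.55a_0+O(n^{-1/2})$, and similarly for $\bar b$. Hence
\[
\bar a+\bar b\le0.45(a_1+b_0)+0.45(a_0+b_1)+0.1(a_0+b_0)+O(n^{-1/2}),
\]
which gives the result.
\qed\end{proof}

\begin{lemma}\label{lem:hubs}
Let $C'=\{u\in C:d(u)>3/\ell\}$. Then
\[
\sum_{u\in C'}h(d(u))=o(\Delta n+1)\qquad\text{and}\qquad\sum_{u\in C'}d(u)=O(\Delta^2n+1).
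\]
\end{lemma}
\begin{proof}
For $\delta\ge3/\ell$ let $L=\{u\in C:\delta<d(u)\le2\delta\}$. We show that
\begin{equation}\label{eq:level}
|L|\ge3\quad\Longrightarrow\quad\delta<3\Delta\ \text{ and }\ |L|\le18\Delta n .
\end{equation}
Assume $|L|\ge3$. Then $\delta=o(1)$ by (ii). Put $s=3/\delta\le\ell$.

Let $Q\subseteq L$ have size at most $1/(200\delta)$, and suppose that $Q$ is a clique or that $|Q|=3$. At most $2\delta n|Q|\le0.01n$ nodes fail to be adjacent to all of $Q$. Delete these nodes from $A^+$ and $B^+$. There remain $\Omega(n)$ nodes of $A^+$, each with at least $n/200$ remaining neighbours in $B^+$. Lemma~\ref{lem:kst} gives a $K_{\ell,\ell}$ between $A^+$ and $B^+$ that is completely joined to $Q$. Shrink its sides to sizes $\lceil a_0s\rceil-1$ and $\lceil b_0s\rceil-1$.

Since $d(u)s>3$ on $L$, Lemma~\ref{lem:multi} applies to these two sides together with $Q$. Here $Q$ is taken as one part if $|Q|=3$, and as singletons otherwise. We obtain $(a_0+b_0)s-2+|Q|<s$, and therefore
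\[
|Q|<\Delta s+2 .
\]
The choice $|Q|=3$ gives $\Delta s>1$, that is, $\delta<3\Delta$. Hence every clique $Q\subseteq L$ of size at most $1/(200\delta)$ has $|Q|<3\Delta s=9\Delta/\delta$. As $\Delta$ and $\delta$ are $o(1)$, this bound is less than $\lfloor1/(200\delta)\rfloor$. So it holds for all cliques in $L$. If $Q$ is a maximal clique in $L$, every node of $L$ lies in $Q$ or misses a node of $Q$. Thus $|L|\le2\delta n|Q|\le18\Delta n$, which proves \eqref{eq:level}.

Now sum over the values $\delta=3\cdot2^j/\ell$, $j\ge0$, that lie below $\max_Cd=o(1)$. For these values $\sum_\delta h(2\delta)=o(1)$, so the first sum in the lemma is at most $(18\Delta n+2)\cdot o(1)$. The second is at most $\sum_{\delta<3\Delta}36\delta\Delta n+\sum_\delta4\delta=O(\Delta^2n+1)$.
\qed\end{proof}

\paragraph*{\bf Counting.}
We can now prove the main results. Write $\omega=\ln\ln n/\ln n$.

\begin{theorem}\label{thm:count}
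The number of socially cohesive networks on $\{1,\dots,n\}$ is
\[
N(n)=\exp\left(cn^2+\Theta\!\left(\frac{n^2\ln\ln n}{\ln n}\right)\right).
\]
\end{theorem}
\begin{proof}
By Theorem~\ref{thm:lower}, and since $|\T_n|=(1-o(1))N(n)$, it suffices to bound $|\T_n|$ from above. The \emph{profile} of $G\in\T_n$ consists of the sets $A,B,C,X,X'$, the degree of each node, and the number $e(A,B)$. There are $\exp(O(n\ln n))$ profiles. A profile determines $\Delta$, $C'$ and the numbers
\[
y=\frac{|A|+|B|}n,\quad\xi=\frac{|X|}n,\quad q=1-\frac{e(A,B)}{|A||B|},\quad I=\frac1n\sum_{u\in C\setminus C'}h(d(u)).
\]
Each node of $X\setminus X'$ misses at least half of $A$ and at least half of $B$. Counting absent ties therefore gives $\bar a+\bar b\ge y(1+q)+\xi-O(1/n)$. By Lemma~\ref{lem:mean}, $y(1+q)\le1-\xi-\Delta/10+O(1/\ln n)$. Then \eqref{eq:c} gives
\begin{equation}\label{eq:camps}
y^2h(q)/4\le c\,y^2(1+q)^2\le c\,(1-\xi-\Delta/10)+O(1/\ln n).
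\end{equation}

Since $A$ and $B$ are independent, a network with a given profile is determined by three choices. We bound each by the standard entropy estimate for binomial coefficients.
\begin{itemize}
\item The edges between $A$ and $B$ can be chosen in at most $\exp(n^2y^2h(q)/4)$ ways.
\item The neighbours outside $C$ of the nodes in $X$ can be chosen in at most $\exp(n^2\xi h(0.01)+O(n))$ ways, by (iv).
\item The absent ties of the nodes in $C$ can be chosen in at most $\exp\big(n\sum_{u\in C}h(d(u))\big)$ ways.
\end{itemize}
Note that $h(0.01)<0.06<c$. By \eqref{eq:camps} and Lemma~\ref{lem:hubs}, the number of networks in $\T_n$ with the given profile is at most
\begin{equation}\label{eq:profile}
\exp\Big(n^2\big(c+I-c\Delta/20+O(1/\ln n)\big)\Big).
\end{equation}
Finally, $I\le h(3/\ell)=O(\omega)$. Summing over profiles completes the proof.
\qed\end{proof}

\begin{theorem}\label{thm:structure}
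Almost every socially cohesive network on $\{1,\dots,n\}$ has a partition $A,B,C,X$ with the following properties.
\begin{enumerate}
\item $|A|,|B|=(\alpha+o(1))n$, $|C|=(1-2\alpha+o(1))n$ and $|X|=o(n)$.
\item $A$ and $B$ are independent sets, and $e(P,Q)=(1-\theta)|P||Q|+o(n^2)$ for all $P\subseteq A$ and $Q\subseteq B$.
\item Every node of $C$ has popularity $1-o(1)$. All other nodes have popularity below $2/3$, and all but $o(n)$ of them have popularity $1/2+o(1)$.
\item The average number of non-neighbours of a node in $C$ is $\Theta(n/\ln n)$.
\end{enumerate}
\end{theorem}
\begin{proof}
The first three properties hold throughout $\T_n$, by Lemma~\ref{lem:partition} and \eqref{eq:quasi}.

For the fourth, compare \eqref{eq:profile} with Theorem~\ref{thm:lower}. The profiles with $I-c\Delta/20<\beta\omega/2$ account for $o(N(n))$ networks in total. Since $I=O(\omega)$, almost every cohesive network has $I\ge\beta\omega/2$ and $\Delta=O(\omega)$.

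Let $\mu=\frac1n\sum_{u\in C\setminus C'}d(u)$, so that $\mu\le3/\ell$. Concavity of $h$ and $h(0)=0$ give $h(\mu)\ge I\ge\beta\omega/2$. Hence $\mu=\Theta(1/\ln n)$. By Lemma~\ref{lem:hubs}, $\frac1n\sum_{u\in C'}d(u)=O(\omega^2)=o(1/\ln n)$. So the mean deficit in $C$ is $\Theta(1/\ln n)$, as required.
\qed\end{proof}

\begin{remark}
The networks of Example 1 attain the leading constant $c$, but they form a vanishing fraction of all cohesive networks. In such a network the nodes not adjacent to everyone induce a bipartite graph. In a typical cohesive network some hub misses a tie, and this hub forms a triangle with an edge between the camps.
\end{remark}

\section{Conclusion and future work}\label{sec:end}
We have found the leading term of $\ln N(n)$ and the order of the next term. We have also shown that a typical cohesive network consists, up to $o(n)$ nodes, of two camps and a class of hubs.

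Several questions remain open. Does $(\ln N(n)-cn^2)/(\omega n^2)$ converge? Can $X$ be taken empty? Liu and Wei remark that cohesive networks usually have diameter at most two. Theorem~\ref{thm:structure} puts all nodes outside $X$ within distance two of each other in almost every cohesive network, but it does not cover $X$. Nor does it decide whether some hub is typically adjacent to everyone. Finally, one may count cohesive networks of a prescribed edge density, and ask whether more than two camps appear as the density approaches one.

\end{document}
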